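# Optimizing Payment Networks Under Any Concave Channel Cost: A Dichotomy for Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The maintenance cost of a payment channel is a concave function of its traffic. Sali and Zohar showed that when all pairs of users can open channels on equal terms, a hub costs at most twice the optimum. Once the terms differ between pairs, a hub can be arbitrarily bad. With symmetric demands and fixed routes, finding the cheapest network then becomes the multicommodity buy-at-bulk problem: minimize $\sum_e \ell_e f(y_e)$, where $y_e$ is the traffic on channel $e$.

We determine which concave, nondecreasing, efficiently computable cost laws $f$ admit a constant-factor approximation. We define an explicit quantity $\kappa(f)\in[1,\infty]$ and give a randomized polynomial-time $O(\kappa(f))$-approximation. We also prove that unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient algorithm has ratio $\Omega(\sqrt{\kappa(f)})$. Under this assumption, a constant factor is therefore achievable if and only if $\kappa(f)$ is finite. In particular, one absolute constant is achievable for all powers $x^p$ with $0\le p\le1$, including the cube-root law of balanced channels. For laws that grow like $x/\log^a x$ with $a>0$, a constant is achievable exactly when $a>1$.

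## 1 Introduction

Payment channels let the users of a cryptocurrency pay each other while rarely writing to the blockchain. A channel ties up capital and must occasionally be reset for a fee. These costs grow more slowly than the traffic, so a cheap network gathers many payments onto few channels without sending them on long detours.

Sali and Zohar [25] studied the global optimization of this tradeoff. They found the best spanning tree for symmetric demands, proved that a hub is a 2-approximation, and left general topologies open. Their results rely on every channel being available at the same interest rate and the same fee. If the cost of capital varies between users, or some pairs will not open a channel, the designer faces a general weighted graph. For that problem the best published approximation ratio that we know of is $O(\log n)$ for $n$ users, even under the cube-root law.

The cube root is also only one possible law. Other payment patterns give other exponents, and a cost for forwarding each payment adds a linear term. We therefore ask which laws allow near-optimal networks to be computed.

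**Our Contributions:** All results concern symmetric demands, state-independent routes, and one concave, nondecreasing, efficiently computable law $f$, scaled by an arbitrary factor on each channel.

- We define the *knee* $\kappa(f)$ of a law and give a randomized polynomial-time $O(\kappa(f))$-approximation on every graph (Theorem 2).
- We prove that no randomized polynomial-time algorithm beats ratio $c\sqrt{\kappa(f)}$, for an absolute constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). The two theorems give a complete dichotomy for constant-factor approximation (Corollary 2).
- We show that $\kappa(f)\le4$ whenever $\log f$ is concave in $\log x$. This gives one absolute constant for the whole range of powers from Steiner forest ($p=0$) to shortest paths ($p=1$).
- For each $p<1$, we compute a single network that is within $O(1/(1-p))$ of optimal for all laws satisfying $f(tx)\le t^pf(x)$ for $t\ge1$, simultaneously (Corollary 5).

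The absolute constants in our proofs are very large, and we have not tried to improve them.

### 1.1 Channel Cost Basics

Consider a channel that carries unit payments at Poisson rate $y$ in each direction. Its balance performs a random walk, and with liquidity $\omega$ it needs $8y/\omega^2$ resets per second [7]. With interest rate $\alpha$ and record fee $\phi$, the best choice of $\omega$ gives a maintenance cost of
$$3\sqrt[3]{2}\,\phi^{1/3}\alpha^{2/3}\,y^{1/3}$$
per second [25]. If $\alpha$ and $\phi$ depend on the channel $e$, this has the form $\ell_e\,y^{1/3}$. One-directional channels obey a square-root law instead [16].

### 1.2 Related work

The design of cheap payment networks is studied in [4, 17, 25]. In [25] it is also shown that a Gomory–Hu tree is the best spanning tree for every monotone law at once. Gomory–Hu trees play a different role in our algorithm, and Corollary 5 is an approximate counterpart of that result for weighted graphs.

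Network design with concave costs goes back to Gilbert [12]. The algorithm of Awerbuch and Azar [6], with the tree embeddings of [9], gives ratio $O(\log n)$ for every law. A logarithmic ratio was recently obtained even when the law differs between edges [11]. Andrews [2] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness when the law is part of the input, unless NP has randomized quasi-polynomial algorithms. Constant factors are known for Steiner forest [1, 14] and for the rent-or-buy law $\min(x,M)$ [19, 21]. They are also known for all laws when the demands share one sink [18], where a single tree serves every law [13]. We are not aware of an earlier classification of laws in the multicommodity case.

Several of our tools adapt earlier ideas.

- Combining a geometric sequence of rent-or-buy solutions follows Goel and Post [13].
- Lemma 1 is the classical ball-growing construction [5, 23], with its edges counted layer by layer.
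- Lemma 3 is a potential argument of the kind used for light spanners [8, 22]. Our proof uses a weak form of the fact that graphs with many vertices of degree at least three have spanning trees with many leaves [20].
- Our reduction follows the scheme of Andrews [2], with answer edges, canonical paths and random copies. To handle an arbitrary fixed law, we need the local growth rate of the graph to be independent of the length of the forced detours. The blocks in Section 5 achieve this.

## 2 The Model

**Cost Laws.** A *law* is a concave nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(x)>0$ for $x>0$. It may jump at $0$, and $x^0$ denotes the law that equals $1$ for all $x>0$. We assume that $f$ can be evaluated to within a factor of 2 in polynomial time.

The *unit price* is $g(x)=f(x)/x$, which is nonincreasing. We write $g(0)\in(0,\infty]$ for its limit at $0$.

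**Definition 1 (Network Design).** An instance consists of an undirected graph $G=(V,E)$ of permitted channels, lengths $\ell_e>0$, and demands $(s_i,t_i,\lambda_i)$. Here $s_i\ne t_i$ are connected in $G$ and $\lambda_i>0$. A *routing* assigns an $s_i$–$t_i$ path to each demand. The *load* $y_e$ is the total rate of the paths that use $e$. The cost of the routing is $\sum_e\ell_ef(y_e)$, and $\mathrm{OPT}_f$ is the minimum cost.

The model of [25] is the case of a complete graph, equal lengths and $f(x)=x^{1/3}$.

**Definition 2 (The Knee).**
$$\kappa(f)=\sup_{z>0}\ \frac1{g(z)}\ \min\Big\{\,g(0),\ \inf_{\Delta\ge2}\ \sum_{k\ge0}g(\Delta^{k-1}z)\Big\}.$$

To interpret this, think of $z$ as the traffic of a typical user. The series is the unit price of a route that starts on a channel of load $z/\Delta$ and then climbs a hierarchy in which loads grow by a factor $\Delta$ at every hop. The term $g(0)$ bounds the price of not aggregating at all. The knee is large if, at some $z$, smaller loads are much more expensive while larger loads remain expensive over a long range.

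**Working With Walks.** For the algorithm we may assume that $G$ is connected. Let $n=|V|$, and let $d$ be the shortest-path metric. We route along walks in the complete graph with lengths $d$, counting loads with multiplicity.

A law is monotone and subadditive. Hence replacing metric edges by shortest paths and erasing loops does not increase the cost. For the same reason, the cost of a superposition of routings is at most the sum of their costs.

For $A,B>0$ let
$$F(B,A)=B\,f(A/B)=A\,g(A/B).$$
This function is nondecreasing in both arguments and homogeneous of degree one. By Jensen's inequality, for any collection of edges,
$$\sum_e d(e)\le B\ \text{ and }\ \sum_e d(e)y_e\le A\quad\Longrightarrow\quad\sum_ed(e)f(y_e)\le F(B,A).\tag{1}$$

Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 Every Metric Has a Light Layered Network

**Theorem 1.** *Let $X$ be a finite metric space whose minimum spanning tree has length $B$, and let $\Delta\ge2$ be an integer. In polynomial time one can find edge sets $E_0,E_1,\dots$, called layers, such that:*

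1. *The total length of $E_k$ is $O(\Delta^{1-k}B)$.*
2. *Every pair $s,t\in X$ is joined by a walk in the layers whose steps in layer $k$ have total length $O(d(s,t))$, for each $k$.*

An edge that belongs to several layers is regarded as a separate copy in each. We first handle one distance scale, and then show that all scales together can be charged to the spanning tree.

### 3.1 A Single Scale

**Lemma 1.** *In a graph $H$ with $m$ vertices, one can efficiently find edge sets $H_0,H_1,\dots$ with $|H_k|\le\Delta^{1-k}m$, such that the ends of every edge of $H$ are joined by a walk in these sets with at most two steps in each $H_k$.*

*Proof.* Pick a vertex of the remaining graph, and let $n_j$ be the size of the ball of radius $j$ around it. Let $\rho\ge0$ be the least integer with $n_{\rho+1}\le\Delta n_\rho$. Take a breadth-first tree of the ball of radius $\rho+1$. For $0\le k\le\rho$, put in $H_k$ the edges from the vertices at depth $\rho+1-k$ to their parents. By the choice of $\rho$, their number is at most $n_{\rho+1-k}\le\Delta^{1-k}n_\rho$.

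Delete the ball of radius $\rho$ and repeat. Every deleted edge has both ends in the tree, and the walk between them through the root has at most two steps per layer. The sizes of the deleted balls sum to $m$. ∎

### 3.2 Charging All Scales to the Spanning Tree

**Lemma 2.** *Let $Q_0$ be a spanning tree of a simple graph $Q$, and let $U$ be the set of vertices incident to an edge outside $Q_0$. One can efficiently find a spanning tree of $Q$ with at least $|U|/8$ leaves.*

*Proof.* Each vertex of $U$ is a leaf of $Q_0$ or has degree at least 3 in $Q$. So either $Q_0$ itself suffices, or at least $7|U|/8$ vertices have degree at least 3.

In the second case, take a maximal family of vertex-disjoint stars with three leaves each. By maximality, every other vertex of degree at least 3 has a neighbor in one of the stars. Attach it to such a neighbor.

A tree with at least two vertices has $2+\sum_v(\deg v-2)^+$ leaves. Call this sum its excess. A star with $a$ attached vertices has at least $\max(3,a)$ leaves, so its excess is at least $\max(1,a-2)\ge(a+4)/7$. Our forest therefore has total excess at least $|U|/8$. Extending it to a spanning tree does not reduce the excess. ∎

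Let $r_0$ be half the smallest distance in $X$, and let $r_j=200^jr_0$. We use scales up to the first one that exceeds the diameter.

**Lemma 3.** *One can efficiently find an edge set $E^*$ of length at most $2400B$ and sets $U_j\subseteq X$ with $\sum_jr_j|U_j|\le600B$, with the following property. If $j\ge1$ and $d(s,t)\le r_j$, then either $s$ and $t$ are within distance $273r_j$ in $E^*$, or each of them is within distance $68r_j$ of $U_j$ in $E^*$.*

*Proof.* Fix a minimum spanning tree (MST). We maintain a forest $T\subseteq E^*$ on a subset of $X$, and a representative $p(x)\in V(T)$ for every $x\in X$. At the start of round $j\ge1$, with $r=r_j$, three invariants hold:

- Every edge of $T$ has length at most $3r$.
- Every $x$ is within distance $r$ of $p(x)$ in $E^*$.
- The ends of every MST edge of length at most $r_{j-1}$ have representatives in the same tree of $T$.

Initially $T$ consists of the points of $X$ with no edges, and $p(x)=x$. A round has three steps.

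*Joining.* For each MST edge $xy$ with $r_{j-1}<d(x,y)\le r$, add the edge $p(x)p(y)$ to $T$ and to $E^*$, unless its ends are already in one tree. Its length is at most $3r\le600\,d(x,y)$. Any two points at distance at most $r$ are joined by MST edges of length at most $r$, so their representatives now lie in one tree.

*Cutting.* Root each tree of $T$. While the remaining tree has weighted height at least $32r$, cut off the subtree at a lowest vertex whose subtree has height at least $32r$. This subtree has height less than $35r$. Call it a *piece*, and call its root the *center*.

Merge any remainder into the last piece that was cut. If nothing was cut, the whole tree is one piece, centered at its root. Every vertex is now within tree distance $67r$ of the center of its piece. If a tree has several pieces, each has length at least $32r$.

For each tree, let $Q$ be the simple graph on its pieces in which two pieces are adjacent if they contain vertices at distance at most $3r$. The edges of $T$ between pieces form a spanning tree $Q_0$ of $Q$. Define $U$ as in Lemma 2, and put the centers of the pieces of $U$ in $U_j$.

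Suppose that $d(s,t)\le r$. The pieces of $p(s)$ and $p(t)$ are then equal or adjacent in $Q$. If they are equal or adjacent in $Q_0$, the distance from $s$ to $t$ in $E^*$ is at most $2r+2\cdot134r+3r=273r$. Otherwise both pieces belong to $U$, and $s$ and $t$ are within $68r$ of the respective centers. This proves the stated property.

*Pruning.* For each tree with $U\ne\emptyset$, take the spanning tree $Q_1$ given by Lemma 2. Its edges outside $Q_0$ form a forest on $U$, so there are fewer than $|U|$ of them. Realize each by an edge of length at most $3r$, and add these edges to $E^*$.

Reconnect the pieces according to $Q_1$, and delete from $T$ the pieces that are leaves of $Q_1$. Since $Q$ has at least three vertices, a nonempty tree remains. A point whose representative was deleted receives as its new representative the surviving vertex to which that piece was attached. The distance to it in $E^*$ is at most $r+134r+3r\le r_{j+1}$. All invariants hold for the next round.

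It remains to count. Pruning shortens a tree by at least $32r|U|/8-3r|U|=r|U|$. All joining steps together add at most $600B$ to the length of $T$. Hence $\sum_jr_j|U_j|\le600B$, and the length of $E^*$ is at most $600B+3\cdot600B$. ∎

*Proof of Theorem 1.* For each $j$, apply Lemma 1 to the graph on $U_j$ that joins points at distance at most $137r_j$. Let $E_k$ be the union of the resulting sets $H_k$, and add $E^*$ to $E_0$. The sets $H_k$ have total length at most $137\Delta^{1-k}\sum_jr_j|U_j|$, which gives the first claim.

Let $r_{j-1}<d(s,t)\le r_j$. In the first case of Lemma 3 we use $E^*$ alone. In the second case we walk in $E^*$ from $s$ and $t$ to points of $U_j$. These points are at distance at most $137r_j$, so they are equal or are joined by the walk of Lemma 1. Each layer contributes length $O(r_j)=O(d(s,t))$. ∎

**Corollary 1.** *Suppose that a set of demands satisfies $\sum_i\lambda_id(s_i,t_i)\le A$, and that we are given an edge set of length at most $B$ that connects each demand pair. Then a routing of cost $O(\kappa(f))\,F(B,A)$ can be found in polynomial time.*

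*Proof.* Let $z=A/B$, so that $F(B,A)=Ag(z)$. Apply Theorem 1 to the vertex set of each component of the given edge set, and route along its walks. Layer $k$ has length $O(\Delta^{1-k}B)$ and satisfies $\sum_ed(e)y_e=O(A)$. By (1), the total cost is
$$O(A)\sum_{k\ge0}g(\Delta^{k-1}z).\tag{2}$$
Alternatively, routing every demand directly costs at most $Ag(0)$.

Rounding a real $\Delta\ge2$ up to an integer at most doubles the first term of the series and does not increase the others. The construction is the same for all $\Delta\ge n$. It therefore suffices to try direct routing and $\Delta=2,\dots,n$, and to keep the result of least estimated cost. ∎

## 4 Optimizing Networks From Rent-or-Buy Solutions

Corollary 1 is efficient when the channels of an optimal network carry similar loads. We now split a general instance into parts to which it can be applied with constant total loss.

### 4.1 Skeletons From Gomory–Hu Trees

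**Definition 3 (Skeleton).** A *skeleton* consists of a forest $\Phi$ and, for each demand $i$, two points $a_i,b_i$ that are equal or lie in the same tree of $\Phi$. Its *length* $B$ is the length of $\Phi$. Its *rent* is
$$A=\sum_i\lambda_i\big(d(s_i,a_i)+d(b_i,t_i)\big).$$

Let $\mathrm{RB}(M)$ be the optimal cost under the law $\min(x,M)$. We use three known results.

- **Rent-or-buy [19].** A randomized polynomial-time algorithm finds a routing of expected cost $O(\mathrm{RB}(M))$ under this law. By repetition, such a bound holds with high probability.
- **Steiner forest [1, 14].** Suppose we are given disjoint groups of vertices and weights $x_e\ge0$, such that every cut that splits a group has weight at least 1. Then one can efficiently find a forest of length at most $2\sum_e\ell_ex_e$ that connects each group.
- **Gomory–Hu trees [15].** Given capacities on $G$, one can efficiently find a weighted tree on $V$ with two properties. The weight of each tree edge is the capacity of the cut obtained by removing it. The minimum $u$–$v$ cut equals the least weight on the tree path from $u$ to $v$.

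**Lemma 4.** *A routing of cost $W$ under the law $\min(x,M)$ can be efficiently turned into a skeleton with $A+MB\le3W$.*

*Proof.* Let $P_i$ be the paths and $y$ the loads. Root a Gomory–Hu tree for the capacities $y$. Delete its edges of weight less than $M$, and call the resulting components *classes*.

A cut that splits a class has load at least $M$, so it has weight at least 1 under $x_e=\min(y_e,M)/M$. We can therefore connect each class by a forest $\Phi$ of total length $B\le2W/M$.

For a class $C$, let $S_C$ consist of its top vertex and all descendants of that vertex in the Gomory–Hu tree. This set is a union of classes, and the edges leaving it carry total load less than $M$.

Call $C$ a *home* of demand $i$ if $P_i$ meets $C$ and stays inside $S_C$. A demand has at most one home. Indeed, two homes $C,C'$ would satisfy $C\subseteq S_{C'}$ and $C'\subseteq S_C$, and would thus have the same top vertex.

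If $i$ has a home, let $a_i$ and $b_i$ be the first and last vertices of $P_i$ in it. Otherwise let $a_i=b_i=t_i$. Call the portions of $P_i$ before $a_i$ and after $b_i$ its *outer part*.

We claim that the outer parts put load at most $\min(y_e,M)$ on each edge $e$. This is clear if $y_e<M$. If $y_e\ge M$, both ends of $e$ lie in one class $C$. A demand whose outer part uses $e$ meets $C$, but $C$ is not its home. Its path must therefore leave $S_C$, and such demands have total rate less than $M$. The claim gives $A\le W$. ∎

### 4.2 Choosing a Chain of Skeletons

Apply the rent-or-buy algorithm and Lemma 4 for every power of two $M$ between $\frac12\min_i\lambda_i$ and $2\sum_i\lambda_i$. Add two more skeletons. The first is a 2-approximate Steiner forest for the demands, with $a_i=s_i$ and $b_i=t_i$, and it has rent zero. The second has no edges and $a_i=b_i=t_i$, and it has length zero.

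Let $h(M)$ be the minimum of $A+MB$ over this finite family. With high probability,
$$h(M)=O(\mathrm{RB}(M))\qquad\text{for all }M>0.\tag{3}$$
For $M$ between $\min_i\lambda_i$ and $\sum_i\lambda_i$, this follows from $\mathrm{RB}(2M)\le2\,\mathrm{RB}(M)$. For smaller and larger $M$ it follows from the two added skeletons.

The function $h$ is positive, continuous and nondecreasing, and $h(M)/M$ is nonincreasing. Choose $M_0>0$ at which the minimum is attained by a skeleton of rent zero, and call this skeleton $0$. Given $M_j$, let $M_{j+1}$ be the least $M$ such that
$$h(M)\ge2h(M_j)\qquad\text{and}\qquad\frac{h(M)}{M}\le\frac{h(M_j)}{2M_j},$$
and let skeleton $j+1$ attain $h(M_{j+1})$. By continuity, one of these two inequalities is tight.

Since $h$ is eventually constant, the process stops after polynomially many steps, at some $M_{q-1}$ with $h(\infty)<2h(M_{q-1})$. Put $M_q=\infty$, and let skeleton $q$ have length zero and rent $h(\infty)$.

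Write $A_j=h(M_j)$ and $B_j=h(M_j)/M_j$, with $B_q=0$. Skeleton $j$ has rent at most $A_j$ and length at most $B_j$. The chain does not depend on $f$.

**Lemma 5.** *If (3) holds, then $\sum_{j<q}F(B_j,A_{j+1})=O(\mathrm{OPT}_f)$ for every law $f$.*

*Proof.* First let $f(x)=\min(x,t)$, so that $F(B,A)=\min(tB,A)$. We divide the indices into three groups.

- Over the indices with $M_j\ge t$, the terms $tB_j$ decrease geometrically and sum to at most $2h(t)$.
- Over the indices with $M_{j+1}\le t$, the terms $A_{j+1}$ increase geometrically and sum to at most $2h(t)$.
- At most one index has $M_j<t<M_{j+1}$. For it, either $A_{j+1}\le2A_j\le2h(t)$ or $tB_j=2tB_{j+1}\le2h(t)$.

The sum is thus at most $6h(t)=O(\mathrm{RB}(t))$.

Now let $f$ be any law. Consider the finite set consisting of $0$, the ratios $A_{j+1}/B_j$, and the loads of an optimal routing for $f$. By piecewise linear interpolation, $f$ agrees on this set with a finite sum $\sum_tc_t\min(x,t)$ in which all $c_t\ge0$. Hence
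$$\sum_jF(B_j,A_{j+1})=\sum_tc_t\sum_j\min(tB_j,A_{j+1})=O\Big(\sum_tc_t\,\mathrm{RB}(t)\Big).$$
The optimal routing for $f$ is feasible for each rent-or-buy law, so $\sum_tc_t\mathrm{RB}(t)\le\mathrm{OPT}_f$. ∎

### 4.3 The Approximation Algorithm

**Theorem 2.** *For every law $f$ with $\kappa(f)<\infty$, a randomized polynomial-time algorithm finds, with high probability, a routing of cost $O(\kappa(f))\cdot\mathrm{OPT}_f$.*

*Proof.* Let $a_i^j,b_i^j$ be the points of skeleton $j$, and let $\Phi_j$ be its forest. Then $a_i^0=s_i$, $b_i^0=t_i$ and $a_i^q=b_i^q$. For $j=0,\dots,q-1$ and each unfinished demand $i$, let
$$\delta_i=d(a_i^j,a_i^{j+1})+d(b_i^j,b_i^{j+1}).$$
We create auxiliary demands of rate $\lambda_i$ as follows.

1. If $d(a_i^j,b_i^j)\le2\delta_i$, create the demand $(a_i^j,b_i^j)$ and declare $i$ finished.
2. Otherwise, create the demands $(a_i^j,a_i^{j+1})$ and $(b_i^j,b_i^{j+1})$.

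Every demand finishes by step $q-1$, because $a_i^q=b_i^q$. Routes for the auxiliary demands of $i$ then concatenate to an $s_i$–$t_i$ walk.

Fix a step $j$. By the triangle inequality, $\sum_i\lambda_i\delta_i\le A_j+A_{j+1}$. So the sum of rate times distance over the auxiliary demands of this step is at most $4A_{j+1}$.

Next we connect these demands by a short edge set. Those of the first kind are connected by $\Phi_j$. For a demand $i$ of the second kind, both $d(a_i^j,b_i^j)$ and $d(a_i^{j+1},b_i^{j+1})$ exceed $\delta_i$. The edge $a_i^ja_i^{j+1}$ therefore joins a tree of $\Phi_j$ to a tree of $\Phi_{j+1}$, and it is shorter than each of these two trees.

Regard the trees of both forests as nodes, and take a spanning forest of these joining edges. Root it, and charge each edge to its child node. The chosen edges have total length at most $B_j+B_{j+1}$. Together with $\Phi_j$ and $\Phi_{j+1}$, they connect every auxiliary pair of the step using length at most $4B_j$.

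Corollary 1 now routes step $j$ at cost $O(\kappa(f))\,F(B_j,A_{j+1})$. Summing over $j$ and applying Lemma 5 completes the proof. ∎

## 5 A Large Knee Makes Approximation Hard

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every law $f$ and every real $K$ with $0<K<\kappa(f)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for network design under $f$ has approximation ratio $c\sqrt K$.*

### 5.1 The Cost of Long Paths

Long paths can be cheap if they merge quickly. The next lemma bounds this saving when the rate of merging is limited.

**Lemma 6.** *Suppose that $J'$ demands of rate $w$ are routed on paths with at least $L$ edges each. Suppose also that, for every $k\le L$, each edge is among the first $k$ edges of at most $\Lambda^k$ of these paths. Then*
$$\sum_ef(y_e)\ \ge\ \frac{J'w}{2}\sum_{k=1}^Lg\big((2\Lambda)^kw\big).$$

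*Proof.* Let $\tau_k=(2\Lambda)^kw$. Let $y_{e,k}$ be the total rate of the given paths whose $k$-th edge is $e$, so that $y_{e,k}\le2^{-k}\tau_k$.

If $\tau_k\ge y_e$, then $y_{e,k}\,g(\tau_k)\le y_{e,k}\,g(y_e)$, and these terms sum to at most $f(y_e)$. If $\tau_k<y_e$, then $y_{e,k}\,g(\tau_k)\le2^{-k}f(\tau_k)\le2^{-k}f(y_e)$. Hence $\sum_ky_{e,k}\,g(\tau_k)\le2f(y_e)$ for every used edge. Sum over $e$, using $\sum_ey_{e,k}=J'w$. ∎

### 5.2 The Reduction

A *label cover* instance is a regular bipartite graph on $m$ vertices whose edges are called constraints. Each constraint has a nonempty set of accepted pairs of labels from $\{1,\dots,R\}$.

We use the following consequence of the PCP theorem and parallel repetition [3, 10, 24]. There is an absolute integer $C_0\ge1$ such that, for every fixed $\delta$ with $1/\delta\in\{2,3,\dots\}$ and for $R=\delta^{-C_0}$, it is NP-hard to distinguish between two cases:

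- **Yes:** some labeling of the vertices satisfies all constraints.
- **No:** every labeling satisfies at most a $\delta$ fraction of the constraints.

The usual biregular instances become regular after duplicating vertices, and the alphabet can be padded with unused labels.

**Parameters.** By taking $c$ small, we may assume that $K$ exceeds a large absolute constant. Choose $z$ at which the expression in Definition 2 exceeds $K$. Then $g(0)>Kg(z)$, so there is a least integer $D\ge2$ with $g(z/D)\ge\sqrt K\,g(z)$. Put $w=z/D$. Minimality of $D$ and monotonicity of $f$ give
$$\sqrt K\,g(z)\ \le\ g(w)\ \le\ 2\sqrt K\,g(z).\tag{4}$$
Taking $\Delta=D$ in Definition 2 gives
$$\sum_{k\ge0}g(D^kw)\ >\ Kg(z)\ \ge\ \tfrac12\sqrt K\,g(w).\tag{5}$$

Define the absolute constants $r=14C_0+7$ and $\gamma=1/(112C_0)$, and set
$$\varepsilon=\frac{g(z)}{g(w)},\qquad\theta=D^{-32},\qquad\delta=\theta^7,\qquad R=\theta^{-7C_0},\qquad\beta=4r^2DR^3,\qquad\Lambda=200\beta^2.$$
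Then $2\Lambda\le D^{C_1}$ for an absolute integer $C_1$. Grouping the terms of (5) into runs of length $C_1$ shows that
$$\sum_{k\ge1}g(D^{C_1k}w)>\Big(\frac{\sqrt K}{2C_1}-1\Big)g(w).$$
Since $K$ is large, there is a finite $L$ such that
$$\sum_{k=1}^Lg\big((2\Lambda)^kw\big)\ \ge\ \frac{\sqrt K}{4C_1}\,g(w).\tag{6}$$

All these parameters depend only on $f$ and $K$. Finally, let $N$ be a polynomially bounded multiple of the number of constraints, such that $N/m$ is sufficiently large in terms of the parameters.

**The Network.** For every vertex $v$ and label $a$, create $N$ *answer edges* of length 1, called the *copies* of $(v,a)$. All answer edges are vertex-disjoint, and each has a designated entry and exit.

Create $J=DmN$ demands of rate $w$, each with two new terminals, and divide them equally among the constraints. Each label cover vertex is then involved in $2DN$ demands. The total rate is $Z=Jw=mNz$.

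Let $i$ be a demand of the constraint $uv$. For each accepted pair $(a,b)$, we give $i$ a *canonical path* with $2r$ *slots*. The first $r$ slots form a *block*, and each of them selects a uniformly random copy of $(u,a)$. The last $r$ slots form another block, and each selects a uniformly random copy of $(v,b)$. All selections are independent.

The canonical path runs from $s_i$ to $t_i$ through the selected answer edges in order. They are linked by $2r+1$ new *connector* edges of length $\varepsilon$. Let $\Theta_i$ be the union of the canonical paths of $i$. Parallel edges may arise, but keeping only a shortest edge of each parallel class does not change the optimum.

**Lemma 7.** *In the Yes case, $\mathrm{OPT}_f\le(4r+1)\,Zg(z)$.*

*Proof.* Route each demand along the canonical path that agrees with a satisfying labeling. At most $mN$ answer edges are used, and their total load is $2rZ$. By (1), they cost at most $2rF(mN,Z)=2rZg(z)$. The connectors cost $(2r+1)J\varepsilon f(w)=(2r+1)Zg(z)$. ∎

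### 5.3 Three Properties of the Random Network

We use the standard bound $\Pr[Y\ge k]\le(e\mu/k)^k$ for a sum $Y$ of independent indicators with mean at most $\mu$.

**Lemma 8.** *With probability at least $1-4mR/N$, the following holds for every $(v,a)$ and every $1\le j\le2\theta N$. For each set of $j$ copies of $(v,a)$, fewer than $j/2$ blocks have all their slots in that set.*

*Proof.* At most $2DNR$ blocks belong to $(v,a)$. Each lies inside a fixed set of size $j$ with probability $(j/N)^r$, independently of the others. The probability that some set of size $j$ violates the claim is therefore at most
$$\Big(\frac{eN}{j}\Big)^j\Big(4eDR\,(j/N)^{r-1}\Big)^{j/2}=\Big(4e^3DR\,(j/N)^{r-3}\Big)^{j/2}\le(j/N)^j.$$
The last step uses $j/N\le\theta^{1/2}$, $4e^3D\le\theta^{-1}$ and $(r-5)/2=7C_0+1$. Since $j/N\le1/2$, these bounds sum to at most $4/N$. A union bound over the $mR$ pairs $(v,a)$ finishes the proof. ∎

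For a set $T$ of answer edges, let $T^+$ be obtained by adding all copies of every $(v,a)$ that has at least $\theta N$ copies in $T$. A set of answer edges *serves* a demand if it contains all answer edges of one of that demand's canonical paths.

**Lemma 9.** *In the No case, with probability at least $1-2^{-J}$, the set $T^+$ serves fewer than $J/4$ demands for every $T$ with $|T|\le2\gamma J$.*

*Proof.* Fix $T$, and let $x_{v,a}$ be the fraction of the copies of $(v,a)$ that lie in $T^+$. We have $|T^+|\le|T|/\theta\le mN/\theta^2$, so the average over $v$ of $\sum_ax_{v,a}$ is at most $\theta^{-2}$.

Call $v$ *heavy* if this sum exceeds $\theta^{-3}$. At most a $\theta$ fraction of the vertices are heavy. By regularity, at most a $2\theta$ fraction of the constraints touch a heavy vertex.

A demand of the constraint $uv$ is served with probability at most $\sum x_{u,a}x_{v,b}$, where the sum is over the accepted pairs. Label the non-heavy vertices independently, giving $v$ the label $a$ with probability at least $\theta^3x_{v,a}$. In expectation this labeling satisfies at most a $\delta$ fraction of the constraints. Hence the constraints with no heavy end contribute at most $\delta\theta^{-6}J=\theta J$ to the expected number of served demands.

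The expected number of served demands is thus at most $3\theta J$. Different demands are served independently, so at least $J/4$ are served with probability at most $(12e\theta)^{J/4}$.

There are $mNR\le JR$ answer edges. The number of choices of $T$ is therefore at most
$$\Big(\frac{eR}{2\gamma}\Big)^{2\gamma J}\le\big(eR^{2\gamma}\big)^J=\big(e\,\theta^{-1/8}\big)^J.$$
The lemma follows because $e(12e)^{1/4}\theta^{1/8}<1/2$. ∎

The *incidence graph* is the bipartite multigraph on demands and answer edges that has one edge for each slot. Call a demand *typical* if it satisfies two conditions in this graph:

1. The ball of radius $2L+1$ around it induces a tree, with no parallel edges.
2. For every $1\le k\le L$, at most $\Lambda^k$ demands lie within distance $4k$ of it.

**Lemma 10.** *With probability at least $0.9$, at least $3J/4$ demands are typical.*

*Proof.* A demand has at most $2rR^2$ slots. At most $2DNRr$ slots belong to any one $(v,a)$, and two of them select the same copy with probability $1/N$. So the expected number of simple paths with $2j$ edges that start at a given demand is at most $\beta^j$.

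The expected number of demands within distance $4k$ is therefore at most $2\beta^{2k}$. By Markov's inequality, the second condition fails with probability at most $\sum_{k\ge1}2\cdot200^{-k}<0.011$.

If the first condition fails, there is a simple path from the demand with at most $4L+2$ edges, together with a further slot that joins two vertices of this path. The expected number of simple paths of such length is bounded independently of $N$ and $m$. Conditioned on the selections along a path, such a further slot exists with probability at most $2rR^2(4L+3)^2/N$. For large $N$, the first condition thus fails with probability at most $0.01$.

The expected number of atypical demands is less than $J/40$, and Markov's inequality gives the claim. ∎

### 5.4 The Gap

**Lemma 11.** *Suppose that the conclusions of Lemmas 8, 9 and 10 hold. Then every routing costs $\Omega(\sqrt K)\,Zg(z)$.*

*Proof.* Let $S$ be the set of answer edges that the routing uses. If $|S|>\gamma J$, the cost is at least $\gamma Jf(w)=\gamma Zg(w)$, and (4) gives the claim. Assume from now on that $|S|\le\gamma J$.

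*Closing the set $S$.* Starting from $S$, repeat the following operation as long as possible. If a block has exactly one slot whose answer edge is outside the set, add that edge. Let $X$ be the final set. Every canonical path with a slot outside $X$ has at least two such slots.

Suppose that $(v,a)$ has $s<\theta N$ copies in $S$. If $s=0$, no copy is ever added. If $s\ge1$, fewer than $s$ copies are added. Otherwise, after $s$ additions we would have $2s$ copies containing $s$ distinct blocks, contrary to Lemma 8.

Let $T$ consist of $S$ and the edges added for all such $(v,a)$. Then $|T|\le2\gamma J$ and $X\subseteq T^+$. By Lemmas 9 and 10, at least $J/2$ demands are typical and are not served by $X$. Call them *stranded*.

*Stranded demands take long paths.* Let $i$ be stranded. Consider the union of the graphs $\Theta_j$ over the demands $j$ within incidence distance $2L$ of $i$, taken in breadth-first order. Since $i$ is typical, each of these graphs consists of internally disjoint paths. Moreover, each one after $\Theta_i$ meets the union of the earlier ones in exactly one answer edge and its two ends.

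We color the vertices of this union with $0$ and $1$, so that colors differ only across answer edges outside $X$. On each canonical path of $i$, use color $0$ up to the first answer edge outside $X$, and color $1$ after it. Thus $s_i$ has color $0$ and $t_i$ has color $1$.

Now let $\Theta_j$ meet the colored part in the answer edge $e$. If the ends of $e$ have the same color, give that color to all of $\Theta_j$. Otherwise $e\notin X$, so the canonical path of $j$ through $e$ contains another answer edge $e'\notin X$. The segment between $e$ and $e'$ contains one end of $e$. Give this segment the color of that end, and give the rest of $\Theta_j$ the other color.

A path of at most $L$ edges from $s_i$ stays inside the colored union. If its answer edges lie in $S\subseteq X$, it never changes color, so it cannot reach $t_i$. The route of $i$ therefore has more than $L$ edges.

*These paths merge slowly.* Suppose that two routes share an edge that is among the first $k$ edges of each. Their sources are then joined by a walk of at most $2k$ edges, so the two demands are within incidence distance $4k$. By typicality, for $k\le L$, each edge is among the first $k$ edges of at most $\Lambda^k$ stranded routes.

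Every edge has length at least $\varepsilon$. By Lemma 6 and (6), the cost is at least
$$\varepsilon\cdot\frac Z4\cdot\frac{\sqrt K}{4C_1}\,g(w)=\frac{\sqrt K}{16C_1}\,Zg(z).\qquad∎$$

*Proof of Theorem 3.* The construction takes polynomial time for fixed $f$ and $K$. Replacing $w$ and $\varepsilon$ by rationals within a factor of 2 changes all costs by a bounded factor.

In the Yes case, the optimum is always $O(Zg(z))$. In the No case, it is $\Omega(\sqrt K)Zg(z)$ with probability at least $0.8$. If $c$ is small enough, we can distinguish the two cases with bounded error by running a $c\sqrt K$-approximation algorithm several times and estimating the cost of its best output. This puts NP in BPP. ∎

## 6 The Dichotomy and Its Consequences

Theorems 2 and 3 together give the classification.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Network design under a fixed law $f$ has a randomized polynomial-time constant-factor approximation if and only if $\kappa(f)<\infty$.*

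### 6.1 Power Laws

**Corollary 3.** *If $\log f(x)$ is concave in $\log x$, then $\kappa(f)\le4$. One absolute approximation ratio is therefore achievable for all such laws. They include $x^p$ for every $0\le p\le1$, as well as $\min(x,M)$.*

*Proof.* The function $\log g$ is concave and nonincreasing in $\log x$. If it is constant, then $\kappa(f)=1$. Otherwise $g$ tends to zero, and for each $z$ there is a $\Delta$ with $g(\Delta z)=g(z)/2$. Since $f$ is nondecreasing, $\Delta\ge2$. Concavity gives $g(\Delta^kz)\le2^{-k}g(z)$ for every integer $k$. The series in Definition 2 is thus at most $4g(z)$. ∎

In particular, the payment networks of [25] can be optimized to within a constant factor for arbitrary interest rates, record fees and forbidden channels.

Adding a linear term changes the answer. For $f(x)=x^{1/3}+\eta x$ with any fixed $\eta>0$, the series in Definition 2 always diverges and $g(0)=\infty$. So this law has no constant-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

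### 6.2 A Threshold for Nearly Linear Laws

**Corollary 4.** *For a fixed $a>0$, let $f_a(x)=\int_0^x\log^{-a}(e+t)\,dt$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the law $f_a$ has a constant-factor approximation if and only if $a>1$.*

*Proof.* Up to factors that depend only on $a$, the unit price is $g(x)=\log^{-a}(e+x)$.

If $a\le1$, the series in Definition 2 diverges for all $z$ and $\Delta$, and $g(0)/g(z)$ is unbounded. Hence $\kappa(f_a)=\infty$.

If $a>1$, take $\Delta=\sqrt z$ for $z\ge4$ and $\Delta=8/z$ for $z<4$. In both cases $g(\Delta^{k-1}z)/g(z)$ is at most $(k+1)^{-a}$ times a constant that depends only on $a$. Hence $\kappa(f_a)<\infty$. ∎

### 6.3 One Network for Many Laws

**Corollary 5.** *A randomized polynomial-time algorithm that is not given the law finds a routing with the following property, with high probability. For every $0\le p<1$ and every law with $f(tx)\le t^pf(x)$ for all $t\ge1$ and $x>0$, the routing costs $O(1/(1-p))\cdot\mathrm{OPT}_f$.*

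*Proof.* Run the algorithm of Theorem 2, always using $\Delta=2$ in Corollary 1. It then never evaluates $f$. For a law as in the statement, the series in (2) is at most
$$\Big(2+\sum_{k\ge0}2^{-k(1-p)}\Big)g(z)=O\big(1/(1-p)\big)\,g(z).$$
The rest of the analysis is unchanged, and Lemma 5 holds for all laws at once. ∎

A designer who knows only that the exponent lies between $1/3$ and $1/2$ can therefore build one network that is within a constant factor of optimal throughout this range.

## 7 Discussion and Future Work

We have shown that a single quantity decides whether a concave law admits a constant-factor approximation, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The exact ratio remains open between $\sqrt{\kappa(f)}$ and $\kappa(f)$. The square root comes from the connectors in our reduction. They must be short because each carries a single demand, and this also makes detours cheaper.

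Our constants are too large for the algorithm to be practical, and a small constant for the cube-root law would be valuable. Our model also fixes the routes in advance and charges a channel only for its total traffic. Under asymmetric demands the cost depends on the net flow as well, and we do not know the corresponding classification.
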